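# Local Accuracy Certificates for Problems with and without Convex Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemirovski, Onn, and Rothblum proved that cutting plane algorithms yield accuracy certificates with small residual for every semibounded vector field on a convex solid. We strengthen their theorem under the same assumptions and with the same oracles. Given $\epsilon,\delta>0$, a deterministic polynomial-time algorithm builds a certificate with residual at most $\epsilon$ that either is supported in a ball of radius $\delta$ or has strictly negative residual. The first outcome identifies an approximate strong solution of the associated variational inequality, and the second proves that no weak solution exists. For monotone fields, the number of steps remains linear in the dimension $n$ and logarithmic in the accuracy. For bounded fields on the cube it is $O(n^2\ln(n/\epsilon)\ln(n/\delta))$, which is optimal, even among randomized algorithms, when $\delta\le\epsilon\le n^{-128}$. We also close the gap in the same authors' result on the necessity of certificates.

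*Key words:* accuracy certificates; cutting plane algorithms; variational inequalities; Minty condition; oracle complexity

## 1. Introduction.

Let $X\subset\mathbb R^n$ be a solid, that is, a convex compact set with nonempty interior, and let $\Phi$ be a vector field on $\operatorname{int}X$. Minimization, saddle point, and equilibrium problems all lead to the task of satisfying, approximately, the variational inequality

$$\langle\Phi(x),z-x\rangle\ge0\qquad\forall z\in X.\tag{1}$$

Suppose that $X$ lies in a known ball $\mathbf B$ and that the data are accessible through oracles only. A query at $x^t$ returns $e_t=\Phi(x^t)$ if $x^t\in\operatorname{int}X$, and a vector $e_t$ separating $x^t$ from $X$ otherwise. Nemirovski, Onn, and Rothblum [12] call a collection of weights $\xi_t\ge0$ a *certificate* if the weights of the interior queries sum to one. Its *residual* is

$$\epsilon_{\rm cert}(\xi)=\max_{z\in\mathbf B}\ell_\xi(z),\qquad \ell_\xi(z)=\sum_t\xi_t\langle e_t,x^t-z\rangle.\tag{2}$$

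Their main theorem says that cutting plane algorithms drive the residual to zero as fast as their localizers shrink. It holds for every semibounded field. Monotonicity enters only afterwards, to show that the weighted mean of the interior queries is an approximate solution. Without monotonicity, the certificate may fail to identify one.

**Example.** Let $X=\mathbf B$ be the unit disc and $\Phi(x)=(2+x_1)(-x_2,x_1)$. The weights $3/8$ at $(1/2,0)$ and $5/8$ at $(-1/2,0)$ form a certificate with zero residual. Neither these points nor their weighted mean $(-1/8,0)$ solves (1). The only solution is the origin.

The difficulty is that the certificate combines answers from distant points. Our goal is to remove it. Under the assumptions of [12], we compute a certificate with residual at most $\epsilon$ that has one of two further properties:

- All its points lie within a prescribed distance $\delta$ of one point, which then solves (1) approximately.
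- Its residual is strictly negative.

The second outcome is impossible if the field has a *weak (Minty) solution*, that is, a point $x_*\in X$ with

$$\langle\Phi(y),y-x_*\rangle\ge0\qquad\forall y\in\operatorname{int}X.\tag{3}$$

Every monotone field has one, and so does the field in the example.

Most work following [12] improves the cost of cutting planes or of certificates. Rodomanov and Nesterov [15] sharpen the construction for ellipsoid-type methods. Gladin, Gasnikov, and Dvurechensky [8] treat polyhedral localizers and inexact oracles, and Gladin [7] adapts certificates to the effective dimension. Jiang et al. [11] and Obozov and Gasnikov [14] combine optimal query counts with quadratic work per iteration. Certificates for nonmonotone fields also appear as solutions of "expected variational inequalities" [19]. None of these results confines the certificate to a small ball.

The closest results are those of Anagnostides et al. [1] and Soleymani, Farina, and Jaillet [16]. The alternative "an approximate strong solution or a strictly negative certificate" is due to [1], where it is obtained for Lipschitz continuous fields. It is extended in [16] to set-valued operators accessed through an inexact resolvent oracle. We need neither continuity nor a resolvent oracle, and we prove a matching lower bound. To our knowledge, both results are new.

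Two objections can be anticipated. One may ask why the second outcome is allowed at all. Without it, the algorithm applied to $\Phi(x)=x-T(x)$ would approximate fixed points of arbitrary Lipschitz self-maps $T$, which takes exponentially many queries [10]. One may also object that, for nonmonotone fields, our step count is the product of two cutting plane bounds, whereas an ordinary certificate costs only one. Theorem 4.2 shows that this product is unavoidable.

Section 2 recalls the result of [12]. Section 3 explains what the two outcomes certify and settles a question left open in [12]. Section 4 contains the algorithm, the main result, and the lower bound, and §5 gives two applications. The proofs are collected in §6. As in [12], arithmetic is exact.

## 2. Accuracy certificates.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,\delta)$ is the closed ball of radius $\delta$ about $x$. We assume $X\subset\mathbf B=B(0,R)$ and write $r=r(X)$ for the radius of the largest ball in $X$.

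A *step* at $x^t$ is *productive* if $x^t\in\operatorname{int}X$, and it then returns $e_t=\Phi(x^t)$. Otherwise it returns $e_t\ne0$ with $\langle e_t,z-x^t\rangle\le0$ for all $z\in X$. A *protocol* is a finite list of steps. We write $I$ and $J$ for its productive and nonproductive indices. A certificate is a vector $\xi\ge0$ with $\sum_{t\in I}\xi_t=1$. The nonproductive terms of (2) are nonnegative on $X$, so

$$\sum_{t\in I}\xi_t\langle\Phi(x^t),x^t-z\rangle\le\ell_\xi(z)\le\epsilon_{\rm cert}(\xi)\qquad\forall z\in X.\tag{4}$$

If $\Phi$ is monotone, then $\langle\Phi(z),x^t-z\rangle\le\langle\Phi(x^t),x^t-z\rangle$. Hence the *induced point* $\hat x=\sum_{t\in I}\xi_tx^t$ satisfies

$$\epsilon_{\rm vi}(\hat x):=\sup_{z\in\operatorname{int}X}\langle\Phi(z),\hat x-z\rangle\le\epsilon_{\rm cert}(\xi).\tag{5}$$

Our only standing assumption on the field is *semiboundedness*:

$$V=\operatorname{Var}_X(\Phi):=\sup\{\langle\Phi(x),z-x\rangle:\ x\in\operatorname{int}X,\ z\in X\}<\infty.$$

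A cutting plane algorithm starts from a solid $Q_1\supset X$. At step $t$ it queries some $x^t\in\operatorname{int}Q_t$ and chooses a solid $Q_{t+1}\supset\{z\in Q_t:\langle e_t,z-x^t\rangle\le0\}$. If $e_t=0$, it stops with a one-point certificate of zero residual. Let $D$ be the diameter of $Q_1$, and let $\rho(Q)$ be the radius of a ball with the same volume as $Q$.

**Theorem 2.1** ([12, Theorem 4.1(iii)]). *With a factor $\chi\le4n$ depending on the implementation, the following holds. Whenever $\rho(Q_{\tau+1})\le r^2/(16\chi D)$, Algorithm 4.2 of [12] yields a certificate for the first $\tau$ steps with*

$$\max_{z\in Q_1}\ell_\xi(z)\le\frac{16\chi DV}{r^2}\,\rho(Q_{\tau+1}).$$

## 3. Certificates for variational inequalities.

### 3.1. Local and negative certificates.

For a discontinuous field, (1) may fail by a fixed amount at every point. The usual remedy, which in minimization is due to Goldstein [9], is to combine values from a small neighborhood.

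We call $x\in X$ a *$(\delta,\epsilon)$-solution* if there are finitely many points $y^t\in B(x,\delta)\cap\operatorname{int}X$ and weights $\xi_t\ge0$ summing to one such that

$$\sum_t\xi_t\langle\Phi(y^t),y^t-z\rangle\le\epsilon\qquad\forall z\in X.\tag{6}$$

A certificate is *$\delta$-local at $x$* if all its points of positive weight lie in $B(x,\delta)$.

**Proposition 3.1.** *Let $\xi$ be a certificate.*

(i) *If $\xi$ is $\delta$-local at $x\in\operatorname{int}X$ and $\epsilon_{\rm cert}(\xi)\le\epsilon$, then $x$ is a $(\delta,\epsilon)$-solution. If also $\|\Phi\|\le L$, then $\bar e=\sum_{t\in I}\xi_t\Phi(x^t)$ satisfies*
$$\max_{z\in X}\langle\bar e,x-z\rangle\le\epsilon+L\delta.$$
*If moreover $\|\Phi(y)-\Phi(x)\|\le\omega$ on $B(x,\delta)\cap\operatorname{int}X$, then*
$$\max_{z\in X}\langle\Phi(x),x-z\rangle\le\epsilon+L\delta+2R\omega.$$

(ii) *If $\epsilon_{\rm cert}(\xi)\le-\eta<0$, then every $x_*\in X$ violates (3) by at least $\eta$ at some productive point of the protocol.*

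### 3.2. Necessity of certificates in the monotone case.

Proposition 3.5 of [12] is a partial converse to (5). It says that an algorithm guaranteeing $\epsilon_{\rm vi}\le\epsilon$ for all monotone fields bounded by $L$ must have collected a certificate with residual at most $\sqrt{2RL\epsilon}$. Section 3.2.2 of [12] leaves open whether the square root is needed. It is not.

**Proposition 3.2.** *Fix $\mathbf B$, $L$, and $\epsilon>0$. Suppose that a deterministic algorithm, for every solid $X\subset\mathbf B$, every separation oracle for $X$, and every monotone $\Phi$ with $\|\Phi\|\le L$, returns one of its productive points $\hat x$ with $\epsilon_{\rm vi}(\hat x)\le\epsilon$. Then each of its final protocols admits a certificate with residual at most $4\epsilon$.*

## 4. Cutting plane algorithms with local certificates.

### 4.1. Generic certifying routines.

A *certifying routine* is a deterministic procedure with the following input: a solid $Y$ and a semibounded field $\Psi$ on $\operatorname{int}Y$, both given by oracles; a ball of radius $R_Y$ containing $Y$; and a tolerance $\gamma>0$. It returns a certificate with $\ell_\xi\le\gamma$ on that ball after at most

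$$N\!\left(\frac{R_Y}{r(Y)}+\frac{\operatorname{Var}_Y(\Psi)}{\gamma}\right)$$

steps, where $N$ is a nondecreasing function. The residual is observable, so the routine need not know $r(Y)$ or $\operatorname{Var}_Y(\Psi)$.

Theorem 2.1 supplies polynomial-time certifying routines. The ellipsoid method gives $N(a)=O(n^2\ln(2a))$ [12, Corollary 4.1]. The inscribed ellipsoid method [18], started from the cube circumscribed about the ball, satisfies $\rho(Q_{\tau+1})\le O(n)R_Ye^{-c\tau/n}$ with an absolute constant $c>0$. It therefore gives

$$N(a)=O(n\ln(2na)).\tag{7}$$

From now on we fix a certifying routine and numbers $\epsilon>0$ and $\delta\in(0,2R]$, and we put

$$\eta=\frac{\epsilon\delta}{8R}\le\frac{\epsilon}{4}.$$

### 4.2. Building local certificates: Preliminaries.

A *probe* at $x\in\operatorname{int}X$ applies the routine to the field $\Phi$ on $Y=X\cap B(x,\delta)$, with containing ball $B(x,\delta)$ and tolerance $\eta$. A query $y$ with $\|y-x\|\ge\delta$ is answered by the separator $y-x$. All other queries go to the original oracles.

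Steps of the first kind contribute terms that are nonnegative on $B(x,\delta)$, and we delete them from the resulting certificate. What remains is a certificate $\xi^x$ for $(X,\Phi)$ that is $\delta$-local at $x$. Its affine function $\ell_x$ is at most $\eta$ on $B(x,\delta)$. Writing $g_x=\sum_t\xi^x_te_t$, we have

$$\ell_x(z)=\ell_x(x)+\langle g_x,x-z\rangle,\qquad \ell_x(x)+\delta\|g_x\|\le\eta.\tag{8}$$

The probe *succeeds* if $\ell_x\le\epsilon$ on all of $\mathbf B$, and it *fails* otherwise.

**Proposition 4.1.** *If the probe at $x$ fails, then*

$$\delta\|g_x\|>3\eta\qquad\text{and}\qquad \ell_x(x)<-\tfrac23\,\delta\|g_x\|.\tag{9}$$

Every weak solution lies in the half-space $\{\ell_x\ge0\}$. A failed probe thus yields a cut of depth at least $2\delta/3$, although none of its individual answers need be deep.

The use of a local subproblem to produce a deep cut follows the projection–proximal method [17] and the algorithms of [1, 16]. Small-ball subproblems appear in [4], and an inner cutting plane method is used to find descent directions in [5]. Here the local variational inequality is never solved, and it may be as hard as the original one. An ordinary certificate for it is enough.

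### 4.3. Building local certificates: The algorithm.

Define a field $\Psi$ on $\operatorname{int}X$ by $\Psi(x)=g_x/\|g_x\|$ if the probe at $x$ fails, and $\Psi(x)=0$ if it succeeds.

**Algorithm 4.1.**

1. Apply the routine to $(X,\Phi)$ with ball $\mathbf B$ and tolerance $\eta$. Probe at the induced point $\hat x$. If the probe succeeds, return $\hat x$ and $\xi^{\hat x}$.
2. Apply the routine to $(X,\Psi)$ with ball $\mathbf B$ and tolerance $\delta/3$, evaluating $\Psi$ by probes. As soon as a probe at some $x$ succeeds, return $x$ and $\xi^x$.
3. If no probe succeeds, let $\lambda$ be the certificate obtained in stage 2, with query points $x^s$ and index sets $I,J$. Put $Z=\sum_{s\in I}\lambda_s/\|g_{x^s}\|$. For $s\in I$, give step $t$ of the probe at $x^s$ the weight $\lambda_s\xi_t^{x^s}/(Z\|g_{x^s}\|)$. Give each step $s\in J$ the weight $\lambda_s/Z$. Return these weights.

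### 4.4. The main result.

Let $V_\delta$ be defined like $V$, with the supremum restricted to $\|z-x\|\le2\delta$. Then $V_\delta\le V$, and $V_\delta\le2\delta L$ if $\|\Phi\|\le L$. Put

$$N_0=N\!\Big(\frac Rr+\frac V\eta\Big),\qquad N_1=N\!\Big(\frac{2R}r+\frac{V_\delta}\eta\Big),\qquad N_2=N\!\Big(\frac Rr+\frac{6R}\delta\Big).$$

**Theorem 4.1.** *Let $X\subset\mathbf B$ be a solid and let $\Phi$ be any semibounded vector field on $\operatorname{int}X$.*

(i) *Algorithm 4.1 returns a certificate $\xi$ for $(X,\Phi)$ with one of the following properties:*

 (a) *$\xi$ is $\delta$-local at the returned point $x\in\operatorname{int}X$, and $\epsilon_{\rm cert}(\xi)\le\epsilon$;*

 (b) *$\epsilon_{\rm cert}(\xi)\le-\epsilon\delta/(8R)$.*

(ii) *It makes at most $N_0+N_1+N_2(1+N_1)$ steps. Beyond the work of the routine, it uses $O(n)$ operations per step.*

(iii) *If $\Phi$ has a weak solution, the outcome is* (a).

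(iv) *If $\Phi$ is monotone, outcome* (a) *is reached within $N_0+N_1$ steps.*

Substituting (7) gives explicit bounds.

**Corollary 4.1.** *Let $\Theta=2n(R/r+R/\delta+V/\epsilon)$. A certificate satisfying* (a) *or* (b) *can be computed deterministically in polynomial time, with $O(n^2\ln^2\Theta)$ steps. For monotone fields, $O(n\ln\Theta)$ steps suffice. If $\|\Phi\|\le L$, the number of steps is at most*

$$O(1)\,n^2\,\ln\!\Big(2n\Big(\frac Rr+\frac R\delta\Big)\Big)\,\ln\!\Big(2n\Big(\frac Rr+\frac{RL}\epsilon\Big)\Big).\tag{10}$$

### 4.4.1. Discussion.

Both outcomes have residual at most $\epsilon$, so the conclusion of [12] is retained. For $\delta=2R$ the first probe always succeeds, and we recover an ordinary certificate at the ordinary cost. For monotone fields and $\epsilon\le V$, taking $\delta=R\epsilon/V$ leaves the order of the step bound unchanged. This part can be viewed as a constructive counterpart of the Brøndsted–Rockafellar property of monotone operators [3]. The algorithm is not told $r$, $V$, or whether $\Phi$ is monotone.

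Known continuity makes probes cheap in evaluations of $\Phi$. Suppose that $\|\Phi(y)-\Phi(x)\|\le\epsilon/(32R)$ whenever $\|y-x\|\le\delta$. Run the probe with the constant field $\Phi(x)$ and tolerance $\eta/2$. Then merge its productive points into their weighted mean $\bar y$ and replace $\Phi(x)$ by $\Phi(\bar y)$. On $B(x,\delta)$ this changes $\ell_x$ by at most $\eta/2$, so (8) holds after only two evaluations of $\Phi$. This is essentially the extragradient step of [1], and it gives $O(n\ln\Theta)$ evaluations in total.

### 4.5. Optimality of the efficiency estimate.

For fields with $\|\Phi\|\le\sqrt2$ on $[-1,1]^n$ and $\epsilon,\delta\le1/n$, estimate (10) reads $O(n^2\ln(1/\epsilon)\ln(1/\delta))$. The next theorem gives the matching lower bound. It holds even if a weak solution is promised and no certificate is required.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $X=[-1,1]^n$, and $0<\delta\le\epsilon\le n^{-128}$. Suppose that a randomized algorithm evaluates the field at most $T$ times and returns a $(\delta,\epsilon)$-solution with probability at least $1/2$, for every Borel field with $\|\Phi\|\le\sqrt2$ that has a weak solution. Then*

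$$T\ge c\,n^2\ln(1/\epsilon)\ln(1/\delta).$$

For $\epsilon<\delta\le n^{-128}$, the theorem still gives $T\ge cn^2\ln^2(1/\delta)$. We do not determine the exact order when $\ln(1/\epsilon)$ is much larger than $\ln(1/\delta)$.

## 5. Application examples.

### 5.1. Nash equilibria of nonsmooth games.

Let $X=X_1\times\dots\times X_k$. Suppose that the loss $F_i$ of player $i$ is $L$-Lipschitz on $X$ and convex in that player's own block. Let $\Phi$ collect the partial subgradients of the players, so that $\|\Phi\|\le\sqrt kL$. Put

$$H(x,z)=\sum_{i=1}^k\big[F_i(x)-F_i(x_{-i},z_i)\big],\qquad \epsilon_{\rm N}(x)=\max_{z\in X}H(x,z).$$

To bound $\epsilon_{\rm N}$, [12] requires each $F_i$ to be concave in the opponents' blocks and $\sum_iF_i$ to be convex. For Lipschitz losses, local certificates need neither condition.

**Proposition 5.1.** *Run Algorithm 4.1 with $\delta=\min\{2R,\epsilon/(2kL)\}$. In outcome* (a), *$\epsilon_{\rm N}(x)\le2\epsilon$. In outcome* (b), *the distribution $(\xi_t)_{t\in I}$ has strictly negative total regret: $\sum_{t\in I}\xi_tH(x^t,z)\le-\eta$ for all $z\in X$.*

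Thus approximate equilibria are computable in polynomial time whenever $\Phi$ has a weak solution, with no differentiability of the losses.

### 5.2. Stationary points of nonsmooth nonconvex functions.

Let $f$ be $L$-Lipschitz on $X$ and let $\Phi(y)$ be any Clarke subgradient of $f$ at $y$. Suppose that $f$ is nondecreasing along every segment of $X$ issuing from some $x_*\in X$. Star-convex and quasiconvex functions have this property.

Inequality (3) then holds for the gradient at every point of differentiability. It extends to Clarke subgradients by taking limits and convex combinations. Theorem 4.1 therefore yields a point $x$ and an explicit convex combination $\bar e$ of subgradients from $B(x,\delta)$ with

$$\max_{z\in X}\langle\bar e,x-z\rangle\le\epsilon+L\delta.$$

This is a verifiable constrained form of Goldstein stationarity, obtained deterministically within the bound (10).

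## 6. Proofs.

### 6.1. Proof of Proposition 3.1.

Relation (6) and assertion (ii) follow directly from (4). If $\|\Phi\|\le L$, replacing each $x^t-z$ by $x-z$ changes the left-hand side of (4) by at most $L\delta$. The last claim of (i) follows from $\|\bar e-\Phi(x)\|\le\omega$ and $\|x-z\|\le2R$. ∎

### 6.2. Proof of Proposition 3.2.

Let $\widehat X=\{z\in\mathbf B:\langle e_t,z-x^t\rangle\le0\ \forall t\in J\}$, a solid containing $X$. We use two facts from [12, §6.8]. First, by Lagrange duality, some certificate has residual

$$d=\max_{z\in\widehat X}\min_{t\in I}\langle e_t,x^t-z\rangle.$$

Second, a monotone map bounded by $L$ on a subset of a solid extends to a monotone map bounded by $L$ on the whole solid [12, Lemma 6.2].

We may assume $d>0$. Let $z_*$ attain the maximum, and put $\hat e=\Phi(\hat x)$ and $A=\langle\hat e,\hat x-z_*\rangle$. Since $\hat x$ is a productive point, $A\ge d$. Set

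$$\mu=\frac d{2A}\in(0,\tfrac12],\qquad y=\mu\hat x+(1-\mu)z_*\in\operatorname{int}\widehat X.$$

For $t\in I$, expanding the product and using monotonicity gives

$$\begin{aligned}\langle e_t-\mu\hat e,x^t-y\rangle&=\mu\langle e_t-\hat e,x^t-\hat x\rangle+(1-\mu)\langle e_t,x^t-z_*\rangle-\mu(1-\mu)A\\&\ge(1-\mu)\,d/2>0.\end{aligned}$$

Hence $y$ is not a productive point, and assigning it the value $\mu\hat e$ preserves both monotonicity and the bound $L$. Extend these data to a field $\widehat\Phi$ on $\widehat X$.

The instance $(\widehat X,\widehat\Phi)$ is consistent with the protocol, so the algorithm returns $\hat x$ on it as well. Its guarantee implies

$$\epsilon\ge\langle\widehat\Phi(y),\hat x-y\rangle=\mu(1-\mu)A\ge d/4.\qquad∎$$

### 6.3. Proof of Proposition 4.1.

By (8), $\ell_x\le\eta+2R\|g_x\|$ on $\mathbf B$. Since $\eta\le\epsilon/4$, failure implies $2R\|g_x\|>3\epsilon/4$, which is the first inequality in (9). Using (8) again,

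$$\ell_x(x)\le\eta-\delta\|g_x\|<-\tfrac23\delta\|g_x\|.\qquad∎$$

### 6.4. Proof of Theorem 4.1.

(i) A successful probe gives (a) by definition. Suppose that stage 3 is reached.

The returned weights are nonnegative and are attached to answers of the original oracles. The productive weights of each probe sum to one. Hence the returned productive weights sum to $Z^{-1}\sum_{s\in I}\lambda_s/\|g_{x^s}\|=1$, and they form a certificate $\xi$ for $(X,\Phi)$.

For $s\in I$, relations (8) and (9) give

$$\frac{\ell_{x^s}(z)}{\|g_{x^s}\|}\le-\frac{2\delta}3+\langle\Psi(x^s),x^s-z\rangle.$$

Since $\lambda$ has residual at most $\delta/3$ for $(X,\Psi)$, every $z\in\mathbf B$ satisfies

$$Z\,\ell_\xi(z)=\sum_{s\in I}\lambda_s\frac{\ell_{x^s}(z)}{\|g_{x^s}\|}+\sum_{s\in J}\lambda_s\langle e_s,x^s-z\rangle\le-\frac{2\delta}3+\frac\delta3=-\frac\delta3.$$

By (9), $0<Z<\delta/(3\eta)$. Therefore $\ell_\xi\le-\eta$ on $\mathbf B$, which is (b).

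(ii) The first run takes at most $N_0$ steps.

The domain $Y=X\cap B(x,\delta)$ of a probe contains $x+\frac{\delta}{2R}(X-x)$, so $\delta/r(Y)\le2R/r$. Also $\operatorname{Var}_Y(\Phi)\le V_\delta$. Thus each probe takes at most $N_1$ steps.

Since $\|\Psi\|\le1$, we have $\operatorname{Var}_X(\Psi)\le2R$. The run in stage 2 therefore takes at most $N_2$ steps, each requiring one separation call and at most one probe.

The remaining work consists of testing membership in $B(x,\delta)$, forming and maximizing the functions $\ell_x$, and rescaling weights. It costs $O(n)$ operations per step.

(iii) This follows from (i) and Proposition 3.1(ii).

(iv) By (5), $\langle\Phi(y),y-\hat x\rangle\ge-\eta$ for every $y\in\operatorname{int}X$. Applying (4) to the probe at $\hat x$, with $z=\hat x$, gives $\ell_{\hat x}(\hat x)\ge-\eta$. A failed probe would have $\ell_{\hat x}(\hat x)<-2\eta$ by (9). Hence the first probe succeeds. ∎

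### 6.5. Proof of Theorem 4.2.

We nest two search problems, so that one useful answer for the outer problem requires solving a fresh copy of the inner one. This is the idea of the planar lower bound for Tarski fixed points in [6]. Each search hides a string of digits, as in [2, 13].

Put

$$m=\Big\lfloor\frac{n-1}2\Big\rfloor,\quad P=\Big\lfloor\tfrac18\log_8\tfrac1\delta\Big\rfloor,\quad Q=\Big\lfloor\tfrac18\log_8\tfrac1\epsilon\Big\rfloor,\quad h=8^{-4P},\quad \Delta=4hm^2PQ.$$

The assumptions imply $P\ge Q\ge8$, $n\le8^Q$, $\delta\le8^{-8P}$, and $\epsilon\le8^{-8Q}$. Consequently $\Delta\le P^28^{-2P}$ and $n^2\delta/h\le8^{-2P}$, whence

$$\delta\le\Delta<\tfrac13\,8^{-P},\qquad \tfrac13\,8^{-Q}-\frac{n^2\delta}h>\epsilon.\tag{11}$$

We shall prove that $T\ge m^2PQ/16$. We may therefore assume $T\le m^2PQ$.

**1°. Digit tests.** For an array $\beta\in[-1,1]^{K\times m}$, put

$$S_{l,i}(\beta)=\sum_{k=1}^l8^{-k}\beta_{k,i},\qquad S(\beta)=(S_{K,i}(\beta))_{i=1}^m\in(-\tfrac17,\tfrac17)^m.$$

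A vector $\theta\in\mathbb R^m$ *passes test $(l,i)$* if $|\theta_i-S_{l,i}(\beta)|\le8^{-l}/2$. We number the $mK$ tests in lexicographic order. They have two properties.

(T1) If $\theta$ fails test $(l,i)$, then $\theta_i-S_i(\beta)$ has the sign of $\theta_i-S_{l,i}(\beta)$, and its absolute value exceeds $8^{-K}/3$. Indeed, $|S_i-S_{l,i}|\le8^{-l}/7$ and $1/2-1/7>1/3$.

(T2) Given $\theta$ and the earlier entries of $\beta$, test $(l,i)$ is passed exactly when $\beta_{l,i}$ lies in a specified interval of length one.

**2°. The outer problem.** Let $\sigma\in\{-1,1\}^{P\times m}$ consist of independent uniform signs, and put $w^*=S(\sigma)$. The tests of $\sigma$ are the *outer tests*.

If $(l,i)$ is the first outer test failed by $w\in\mathbb R^m$, let $b(w)$ be the $i$th basis vector multiplied by $\operatorname{sign}(w_i-w_i^*)$. If $w$ passes all outer tests, let $b(w)=0$.

**3°. The inner problem.** Consider the standard Freudenthal triangulation of $\mathbb R^m$ with vertex set $h\mathbb Z^m$, and let $\varphi_v$ be the piecewise linear hat function of the vertex $v$. These functions are nonnegative and sum to one, and only $m+1$ of them are nonzero on each simplex. Each $\varphi_v$ is $(2/h)$-Lipschitz in $\|\cdot\|_\infty$ and vanishes when $\|w-v\|_\infty\ge h$.

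Take independent variables $U_v^{l,i}$, uniform on $[0,1]$ and independent of $\sigma$. For $l\le Q$ and $i\le m$, put

$$\beta_{l,i}(w)=4\operatorname{dist}\Big(\sum_vU_v^{l,i}\min\{1,(m+1)\varphi_v(w)\},\ \mathbb Z\Big)-1.$$

For each $w$, some coefficient in the sum equals one. The sum is therefore uniform modulo one, and $\beta_{l,i}(w)$ is uniform on $[-1,1]$. It depends only on the variables $U_v^{l,i}$ with $\|v-w\|_\infty<h$.

The function $\beta_{l,i}$ is Lipschitz in $\|\cdot\|_\infty$ with constant $8(m+1)^2/h\le4n^2/h$. Hence $c(w):=S(\beta(w))$ satisfies

$$\|c(w)-c(w')\|_\infty\le\frac{n^2}h\|w-w'\|_\infty.\tag{12}$$

The tests of $\beta(w)$ are the *inner tests at $w$*.

**4°. The field.** Write $x=(w,u,u_0)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, ignoring the one remaining coordinate if $n$ is even. When $u_0<0$, let $\theta_i$ be the projection of $u_i/u_0$ onto $[-1,1]$. Define $\Phi(x)$ through its inner product with an increment $(dw,du,du_0)$:

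- (A) If $u_0\ge0$, the product is $du_0$.
- (B) If $u_0<0$ and $(l,i)$ is the first inner test at $w$ failed by $\theta$, the product is $s(du_i-\theta_i\,du_0)$, where $s=\operatorname{sign}(c_i(w)-\theta_i)$.
- (C) If $u_0<0$ and $\theta$ passes all inner tests at $w$, the product is $\langle b(w),dw\rangle$.

This field is Borel and $\|\Phi\|\le\sqrt2$. In case (B) we have

$$s(u_i-\theta_iu_0)\ge0.\tag{13}$$

Indeed, the expression vanishes if $|u_i/u_0|\le1$. If $u_i/u_0>1$, then $\theta_i=1$, $s=-1$, and $u_i<u_0$. The remaining case is symmetric.

By (13) and the definition of $b$, the point $(w^*,0,0)$ is a weak solution for every realization.

**5°. Location of approximate solutions.** We claim that if $x=(w,u,u_0)$ is a $(\delta,\epsilon)$-solution, then some $w'$ with $\|w'-w\|_\infty\le\delta$ passes all outer tests.

Suppose not. Take

$$z=\big(-\operatorname{sign}(w-w^*),\,-c(w),\,-1\big)\in X,$$

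with the sign applied coordinatewise. Let $y=(w',u',u_0')\in B(x,\delta)\cap\operatorname{int}X$. We bound $\langle\Phi(y),y-z\rangle$ from below in each case.

In case (A), it equals $u_0'+1\ge1$.

In case (B), with $\theta$, $i$, and $s$ taken at $y$, it equals

$$s(u_i'-\theta_iu_0')+s(c_i(w)-\theta_i).$$

By (13), (T1), and (12), this is at least $8^{-Q}/3-n^2\delta/h$, which exceeds $\epsilon$ by (11).

In case (C), $b(w')$ is $s$ times the $i$th basis vector, where $s(w_i'-w_i^*)>8^{-P}/3>\delta$. Thus $s=\operatorname{sign}(w_i-w_i^*)$, and the product equals $1+sw_i'>1+sw_i^*>6/7$.

In all three cases the product exceeds $\epsilon$. This contradicts (6) and proves the claim.

**6°. Revealing the random data.** Fix the algorithm's random bits. We answer its queries while revealing the independent variables $U_v^{l,i}$ and $\sigma_{l,i}$ as needed. Each decision about what to reveal will depend only on what has already been revealed. The unrevealed variables therefore keep their original joint law.

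Consider query $t$, with first block $w^t$. If its coordinate $u_0$ is nonnegative, put $d_t=0$. Otherwise examine the inner tests in order, stopping at the first failure. For each examined test $(l,i)$, reveal all $U_v^{l,i}$ with $\|v-w^t\|_\infty<h$. Let $d_t$ be the number of tests examined. By (T1), the revealed data determine the answer in case (B).

With the maximum of the empty set taken as zero, define

$$d_t^-=\max\{d_s:\ s<t,\ \|w^s-w^t\|_\infty<2h\},\qquad G_t=\max\{d_t-d_t^-,0\}.$$

For a test numbered above $d_t^-$, none of the required variables has been revealed before. By (T2), each such test fails with conditional probability at least $1/2$. Hence

$$\mathbf E\,G_t\le2.\tag{14}$$

Call query $t$ a *leader* if $d_t=mQ$ and $\|w^t-w^s\|_\infty>\Delta$ for every earlier leader $s$. At each leader we perform a *scan*. It examines the outer tests in order, revealing signs as needed, and stops at the first test that is failed by every $w$ with $\|w-w^t\|_\infty\le\Delta$. If there is no such test, it reveals all signs.

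By (T1), a scan determines $b$ on this whole cube. Every query of type (C) is a leader or has its first block within $\Delta$ of an earlier leader, so its answer is also determined by the revealed data. We perform one final scan at the algorithm's output.

**7°. Counting.** Let $M$ be the number of leaders.

Iterating $d_t\le G_t+d_t^-$ from a leader $t$ produces a chain of queries with decreasing indices whose values $G_s$ sum to at least $mQ$. Consecutive members have first blocks less than $2h$ apart. The whole chain therefore stays within $2hT\le\Delta/2$ of $w^t$. Distinct leaders are more than $\Delta$ apart, so their chains are disjoint. With (14), this gives

$$mQ\;\mathbf E\,M\le\sum_t\mathbf E\,G_t\le2T.\tag{15}$$

Now suppose that a scan reaches an unrevealed sign $\sigma_{l,i}$. Its two values give two passing intervals for $w_i$, separated by a gap of length $8^{-l}>2\Delta$. At most one of them meets the projection of the scanned cube. The scan thus stops there with conditional probability at least $1/2$.

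Each scan therefore reveals at most two new signs in conditional expectation. By (15), the expected total number of revealed signs is at most

$$2(\mathbf E\,M+1)\le\frac{4T}{mQ}+2.$$

If the output is a $(\delta,\epsilon)$-solution, then 5° and $\delta\le\Delta$ show that all $mP$ signs are revealed by the end of the final scan. Averaging over the algorithm's random bits, we obtain

$$\frac{mP}2\le\frac{4T}{mQ}+2.$$

Since $mP\ge8$, it follows that $T\ge m^2PQ/16$. ∎

### 6.6. Proof of Proposition 5.1.

Convexity of each loss in its own block gives $H(y,z)\le\langle\Phi(y),y-z\rangle$ for $y\in\operatorname{int}X$ and $z\in X$. By (4),

$$\sum_{t\in I}\xi_tH(x^t,z)\le\epsilon_{\rm cert}(\xi)\qquad\forall z\in X.$$

This settles outcome (b). In outcome (a), $H(\cdot,z)$ is $2kL$-Lipschitz and the points of positive weight lie within $\delta$ of $x$. Hence $H(x,z)\le\epsilon+2kL\delta\le2\epsilon$. ∎
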